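\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tab}{\overline{\mathcal T}^{\alpha,\beta}}
\newcommand{\BB}{\mathcal{BB}^{\alpha,\beta}}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\MCov}{MCov}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title[A short proof of the dynamic formula for barycentric OT]{A short proof of the dynamic formula for barycentric optimal transport and its martingale relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

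\begin{document}

\begin{abstract}
We give a short proof of the Benamou--Brenier formulas of Guo, Nilsson and Wiesel for barycentric optimal transport and its martingale relaxation. The static and the dynamic problem both reduce to one minimization over triples of random vectors. A first variation and a single application of Brenier's theorem then identify the optimal process, without any duality theory for weak or martingale transport. The optimal drift depends on the weights in the cost; an example shows that the original statement needs this correction.
\end{abstract}

\maketitle

\section{Introduction and main results}

Fix probability measures $\mu,\nu$ on $\R^d$ with finite second moments, and write $\Pi(\mu,\nu)$ for their couplings. The Benamou--Brenier formula \cite{BB00} expresses the quadratic transport cost between $\mu$ and $\nu$ as the least kinetic energy of a motion from one to the other. We study its counterpart for the weak transport problem
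\begin{equation}\tag{WOT}\label{eq:WOT}
\Tab(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}
\int \alpha|\mean(\pi_x)-x|^2-\beta\MCov(\pi_x,\gamma)\,\mu(\dd x).
\end{equation}
Here $(\pi_x)$ is the disintegration of $\pi$ along its first marginal, $\gamma$ is the standard Gaussian law on $\R^d$, and
\[
\MCov(\eta,\gamma):=\sup\{\E\ip{Y}{Z}:\ Y\sim\eta,\ Z\sim\gamma\}.
\]
For $(\alpha,\beta)=(1,0)$ this is the barycentric cost $\overline{\mc T}_2$ of \cite{GRST17,GJ20}. The case $\alpha,\beta>0$ comes from \cite{BPRS25}.

The dynamic problem ranges over the set $\mc D(\mu,\nu)$ of It\^o processes $\dd X_t=v_t\,\dd t+\sigma_t\,\dd B_t$ with $X_0\sim\mu$ and $X_1\sim\nu$, defined precisely in Section \ref{sec:notation}. Its value is
\[
\BB(\mu,\nu):=\inf_{X\in\mc D(\mu,\nu)}A(X),\qquad
A(X):=\E\int_0^1\alpha|v_t|^2-\beta\big(\ip{B_t}{v_t}+\Tr\sigma_t\big)\,\dd t .
\]
The following statement contains the formulas in both main theorems of Guo, Nilsson and Wiesel \cite[Theorems 1 and 2]{GNW25}.

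\begin{thm}\label{thm:1}
For all $\alpha,\beta\ge0$ we have $\Tab(\mu,\nu)=\BB(\mu,\nu)$.
\end{thm}

We show that both sides are the infimum of
\[
\alpha\,\E\big|\E[Y|\xi]-\xi\big|^2-\beta\,\E\ip{Y}{Z}
\qquad\text{over}\qquad (\xi,Z)\sim\mu\otimes\gamma,\quad Y\sim\nu .
\]
The point is that \emph{every} such triple has the law of $(X_0,B_1,X_1)$ for a process with time-independent drift. Indeed, $B_1$ is the sum of the increments of $B$ over the two halves of $[0,1]$. Their difference is independent of $(X_0,B_1)$ and can be used to sample $Y$. So we need not solve either problem to see that their values agree.

The same triples describe the optimizer. Following \cite{BBHK20}, a \emph{stretched Brownian motion} from $\eta$ to $\nu$ is a maximizer of $\E\int_0^1\Tr\sigma_t\,\dd t$ among the elements of $\mc D(\eta,\nu)$ with zero drift.

\begin{thm}\label{thm:2}
Let $\alpha,\beta>0$ and $\lambda:=2\alpha/\beta$. There is a convex $\varphi\in C^1(\R^d)$ with $1$-Lipschitz gradient, depending on $\mu$, $\nu$ and $\lambda$, such that $\BB(\mu,\nu)$ is attained by
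\[
\dd X_t=(\nabla\varphi(X_0)-X_0)\,\dd t+\sigma_t\,\dd B_t,\qquad X_0\sim\mu,
\]
where $M_t:=\nabla\varphi(X_0)+\int_0^t\sigma_s\,\dd B_s$ is a stretched Brownian motion from $\nabla\varphi_\#\mu$ to $\nu$. Moreover, $M$ is a Bass martingale: for a convex $u:\R^d\to\R$,
\[
M_t=\E[\nabla u(W_1)\,|\,W_t],\qquad W_t:=\lambda(X_0-\nabla\varphi(X_0))+B_t .
\]
\end{thm}

This is the attainment assertion of \cite[Theorem 2]{GNW25}, with one necessary correction. That theorem and \cite[Proposition 5]{GNW25} take $\nabla\varphi$, for all $\alpha,\beta>0$, to be the Gozlan--Juillet map \cite{GJ20}. This is the optimal map from $\mu$ to its Wasserstein projection onto the laws dominated by $\nu$ in convex order. With that choice the assertion is false.

\begin{example}
Let $\mu=\nu=\gamma$, so that the Gozlan--Juillet map is the identity. A martingale from $\gamma$ to $\gamma$ satisfies $\E|M_1-M_0|^2=\E|M_1|^2-\E|M_0|^2=0$. The process proposed in \cite{GNW25} therefore has $v=0$, $\sigma=0$ and cost $0$. Now take $v_t=(\cos\theta-1)X_0$ and $\sigma_t=(\sin\theta)I_d$. Then $X_1=X_0\cos\theta+B_1\sin\theta\sim\gamma$, and
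\[
A(X)=d\big(\alpha(1-\cos\theta)^2-\beta\sin\theta\big).
\]
For any $\alpha,\beta>0$ this is negative when $\theta>0$ is small.
\end{example}

We now compare with earlier proofs. For $\beta=0$, \cite{GNW25} runs a transport and a martingale one after the other and passes to a limit. Gozlan, Le Gouic and Samson \cite[Section 4]{GLS25} also prove a dynamic formula for $\overline{\mc T}_2$, using stretched Brownian motion. For $\beta>0$, the proof in \cite{GNW25} rests on three structure theorems: the Brenier--Strassen theorem \cite{GJ20}, the martingale Benamou--Brenier theorem \cite{BBHK20}, and the description of the static optimizer in \cite{BPRS25}. That description, by a Lipschitz convex gradient followed by a Bass martingale, is the static content of Theorem \ref{thm:2}. It was obtained from dual attainment in weak transport; see \cite[Section 1.1.6]{BPRS25}. We use none of these three theorems.

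The closest arguments to ours are the proof of \cite[Theorem 2.2]{BBHK20} and, for $d=1$ and $\beta=0$, \cite[Proposition 3.5]{BDHN26}. Both turn a coupling $\pi$ into a process through a family of Brenier maps from $\gamma$ to $\pi_x$. For $\beta=0$ our construction is a variant of theirs. For $\beta>0$, sampling from the unused part of the Brownian path, a familiar device in stochastic control, makes Brenier maps unnecessary in Theorem \ref{thm:1}. The lower bound on $A$ is the computation of \cite{GNW25}, written as an identity as in \cite[(3.9)]{BDHN26}.

In Theorem \ref{thm:2}, duality is replaced by a first variation in the law of the triple. Linearizing the quadratic penalty is also the idea behind \cite[Proposition 2.3]{BDHN26}, and the classical transport problem that results here is the one appearing in the Bass functional of \cite{BST23}.

\section{Notation}\label{sec:notation}

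We denote by $\mc P_2(\R^d)$ the laws with finite second moment, by $\mean(\eta)$ the barycenter of $\eta$, and by $f_\#\eta$ its image under $f$. An element of $\mc D(\mu,\nu)$ is a process
\[
X_t=X_0+\int_0^tv_s\,\dd s+\int_0^t\sigma_s\,\dd B_s,\qquad X_0\sim\mu,\quad X_1\sim\nu,
\]
on some filtered probability space. Here $X_0$ is $\mc F_0$-measurable and $B$ is a standard $d$-dimensional $(\mc F_t)$-Brownian motion, hence independent of $X_0$. The coefficients $v,\sigma$ are predictable and in $L^2(\mathbb P\otimes\dd t)$, with values in $\R^d$ and $\R^{d\times d}$.

Let $\mc Q:=\Pi(\mu\otimes\gamma,\nu)$ be the set of laws of triples $(\xi,Z,Y)$ with $(\xi,Z)\sim\mu\otimes\gamma$ and $Y\sim\nu$. For $q\in\mc Q$ put
\[
m_q(x):=\E_q[Y\,|\,\xi=x],\qquad
J(q):=\alpha\|m_q-\mathrm{id}\|^2-\beta\,\E_q\ip{Y}{Z},
\]
where $\|\cdot\|$ is the norm of $L^2(\mu;\R^d)$. Since the law of $\xi$ is fixed, $q\mapsto m_q$ is affine.

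\section{Preliminary results}

We use only textbook results. The first three suffice for Theorem \ref{thm:1}.

\begin{prop}[{Sampling, \cite[Lemma 3.22, Theorem 6.10]{Kal02}}]\label{prop:sample}
For any pair $(S,Y)$ of random vectors there is a Borel map $f$ such that $(S',f(S',N))$ has the law of $(S,Y)$ whenever $S'$ has the law of $S$ and $N$ is a real standard normal variable independent of $S'$.
\end{prop}

The usual formulation has a uniform variable in place of $N$; one passes to it through the normal distribution function.

\begin{prop}[{Measurable choice of plans, \cite[Corollary 5.22]{Vil09}}]\label{prop:select}
If $x\mapsto\pi_x\in\mc P_2(\R^d)$ is measurable, there is a measurable map $x\mapsto\rho_x\in\Pi(\gamma,\pi_x)$ such that each $\rho_x$ is optimal for the quadratic cost, that is, attains $\MCov(\pi_x,\gamma)$.
\end{prop}

\begin{prop}[{It\^o representation, \cite[Section V.3]{RY99}}]\label{prop:ito}
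Let $X_0$ be independent of the Brownian motion $B$, and let $(\mc F_t)$ be the augmented filtration they generate. Every $Y\in L^2(\mc F_1;\R^d)$ equals $\E[Y|X_0]+\int_0^1\sigma_t\,\dd B_t$ for a predictable $\sigma\in L^2(\mathbb P\otimes\dd t)$.
\end{prop}

This is usually stated for constant $X_0$. Multiplying that statement by a bounded $g(X_0)$ covers products $g(X_0)F(B)$. These span a dense subspace, and It\^o's isometry gives the general case.

For Theorem \ref{thm:2} we need two further classical facts.

\begin{prop}[{Brenier \cite{Bre91}, see \cite[Theorem 2.12]{Vil03}}]\label{prop:brenier}
Let $\eta,\nu\in\mc P_2(\R^d)$, where $\eta$ has a strictly positive density. If $(W,Y)$ maximizes $\E\ip{W}{Y}$ subject to $W\sim\eta$ and $Y\sim\nu$, then $Y=\nabla u(W)$ a.s.\ for a convex $u:\R^d\to\R$.
\end{prop}

Here $u$ is finite everywhere because its domain is convex and has a Lebesgue-null complement.

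\begin{prop}[Moreau \cite{Mor65}]\label{prop:moreau}
Let $\psi:\R^d\to(-\infty,\infty]$ be convex, lower semicontinuous and not identically $\infty$. Then $\varphi(x):=\min_p\{\psi(p)+\frac12|x-p|^2\}$ is convex and $C^1$, its gradient is $1$-Lipschitz, and $y=\nabla\varphi(x)$ if and only if $y\in\partial\psi(x-y)$.
\end{prop}

\section{Proofs}

Both theorems use the following construction.

\begin{lemma}\label{lem:realize}
For every $q\in\mc Q$ there is $X\in\mc D(\mu,\nu)$ with $(X_0,B_1,X_1)\sim q$ and $v_t=m_q(X_0)-X_0$.
\end{lemma}

\begin{proof}
Take $X_0\sim\mu$ independent of $B$, and let $N$ be the first coordinate of $B_{1/2}-(B_1-B_{1/2})$. Then $N$ is standard normal, and it is jointly Gaussian and uncorrelated with $B_1$. Hence it is independent of $(X_0,B_1)$. Proposition \ref{prop:sample} gives $Y=f(X_0,B_1,N)$ with $(X_0,B_1,Y)\sim q$, and Proposition \ref{prop:ito} gives $Y=m_q(X_0)+\int_0^1\sigma_t\,\dd B_t$. The process
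\[
X_t:=X_0+t\,(m_q(X_0)-X_0)+\int_0^t\sigma_s\,\dd B_s
\]
ends at $X_1=Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Fix $\pi\in\Pi(\mu,\nu)$. The laws $q\in\mc Q$ under which $(\xi,Y)\sim\pi$ are exactly the measures $\mu(\dd x)\rho_x(\dd z,\dd y)$ with $\rho_x\in\Pi(\gamma,\pi_x)$. They satisfy $m_q(x)=\mean(\pi_x)$ and
\[
\E_q\ip{Y}{Z}\le\int\MCov(\pi_x,\gamma)\,\mu(\dd x),
\]
with equality for the kernel of Proposition \ref{prop:select}. Thus $\Tab(\mu,\nu)=\inf_{\mc Q}J$.

Next let $X\in\mc D(\mu,\nu)$ and $q:=\Law(X_0,B_1,X_1)\in\mc Q$. Since $\E\ip{X_0}{B_1}=0$ and $\E\ip{v_t}{B_1}=\E\ip{v_t}{B_t}$, It\^o's isometry gives
\begin{equation}\label{eq:cov}
\E\ip{X_1}{B_1}=\E\int_0^1\ip{B_t}{v_t}+\Tr\sigma_t\,\dd t .
\end{equation}
Also $m_q(X_0)-X_0=\E[\int_0^1v_t\,\dd t\,|\,X_0]$. Expanding the square, we find
\begin{equation}\label{eq:gap}
A(X)=J(q)+\alpha\,\E\int_0^1\big|v_t-(m_q(X_0)-X_0)\big|^2\,\dd t .
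\end{equation}
The last term is nonnegative, and by Lemma \ref{lem:realize} every $q\in\mc Q$ arises from a process for which it vanishes. Thus $\BB(\mu,\nu)=\inf_{\mc Q}J$ as well.
\end{proof}

It remains to minimize $J$.

\begin{proof}[Proof of Theorem \ref{thm:2}]
\emph{Step 1: a minimizer exists.} As a set of couplings, $\mc Q$ is convex and weakly compact. For $g\in L^2(\mu\otimes\gamma;\R^d)$ the map $q\mapsto\E_q\ip{g(\xi,Z)}{Y}$ is continuous on $\mc Q$. To see this, approximate $g$ in $L^2(\mu\otimes\gamma)$ and $\mathrm{id}$ in $L^2(\nu)$ by bounded continuous maps; by Cauchy--Schwarz the error is small uniformly in $q$. Therefore
\[
J(q)=\sup_{h\in L^2(\mu;\R^d)}\E_q\big[2\alpha\ip{h(\xi)}{Y-\xi}-\alpha|h(\xi)|^2-\beta\ip{Z}{Y}\big]
\]
is lower semicontinuous and has a minimizer $q$. Put $m:=m_q$, and let $X$ be the process that Lemma \ref{lem:realize} associates with $q$. By \eqref{eq:gap}, it attains $\BB(\mu,\nu)$.

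\smallskip
\emph{Step 2: first variation.} Set $a(x):=\lambda(x-m(x))$ and $W:=a(\xi)+Z$. For $q'\in\mc Q$ and $\varepsilon\in(0,1)$,
\begin{align*}
0&\le J((1-\varepsilon)q+\varepsilon q')-J(q)\\
&=\varepsilon\beta\big(\E_q\ip{W}{Y}-\E_{q'}\ip{W}{Y}\big)+\varepsilon^2\alpha\|m_{q'}-m\|^2 .
\end{align*}
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ shows that $q$ maximizes $\E\ip{W}{Y}$ over $\mc Q$. The law of $W$ is always $\eta:=(a_\#\mu)*\gamma\in\mc P_2(\R^d)$, which has a strictly positive density. Every coupling of $\eta$ and $\nu$ is the law of $(W,Y)$ under some $q'\in\mc Q$, obtained by sampling $Y$ given $W$. So Proposition \ref{prop:brenier} yields a convex $u:\R^d\to\R$ with
\begin{equation}\label{eq:bass}
Y=\nabla u(a(\xi)+Z)\qquad q\text{-a.s.}
\end{equation}

\smallskip
\emph{Step 3: the drift.} Define $\psi(p):=\lambda^{-1}\int u(\lambda p+z)\,\gamma(\dd z)$. This function is convex. Since $u$ has an affine minorant, $\psi>-\infty$, and $\psi$ is lower semicontinuous by Fatou's lemma. By \eqref{eq:bass}, for $\mu$-a.e.\ $x$ the map $\nabla u(a(x)+\cdot)$ lies in $L^2(\gamma)$ and has mean $m(x)$. Fix such an $x$. The bound $u(w)\le u(0)+\ip{\nabla u(w)}{w}$ shows that $\psi(x-m(x))<\infty$. Integrating
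\[
u(\lambda p+z)\ge u(a(x)+z)+\ip{\nabla u(a(x)+z)}{\lambda p-a(x)}
\]
against $\lambda^{-1}\gamma(\dd z)$ gives $m(x)\in\partial\psi(x-m(x))$. By Proposition \ref{prop:moreau}, $m=\nabla\varphi$ $\mu$-a.e., where $\varphi$ is convex and $\nabla\varphi$ is $1$-Lipschitz. Hence $X$ has the stated drift.

\smallskip
\emph{Step 4: the martingale.} By \eqref{eq:bass}, the martingale $M_t=m(X_0)+\int_0^t\sigma_s\,\dd B_s$ ends at $M_1=X_1=\nabla u(W_1)$, where $W_t=a(X_0)+B_t$. The Markov property gives $M_t=\E[\nabla u(W_1)|W_t]$.

Let $M'\in\mc D(m_\#\mu,\nu)$ be a competitor, with $\dd M'_t=\sigma'_t\,\dd B'_t$. Enlarge its probability space by an independent standard normal variable $N$. Proposition \ref{prop:sample}, applied to the pair $(m(\xi),\xi)$, gives $\xi'=f(M_0',N)$ with $\xi'\sim\mu$ and $m(\xi')=M'_0$ a.s. Then $\xi'$ is independent of $B'_1$, and $\E[M'_1|M'_0,N]=M_0'=m(\xi')$. So $q':=\Law(\xi',B'_1,M'_1)$ belongs to $\mc Q$ and has $m_{q'}=m$. The inequality $J(q)\le J(q')$ thus reduces to $\E\ip{M'_1}{B'_1}\le\E\ip{M_1}{B_1}$. By \eqref{eq:cov}, applied to $M'$ and $M$, this says
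\[
\E\int_0^1\Tr\sigma'_t\,\dd t\le\E\int_0^1\Tr\sigma_t\,\dd t .
\]
Hence $M$ is a stretched Brownian motion. Any other stretched Brownian motion from $\nabla\varphi(X_0)$ to $\nu$ has the same expected trace integral, and so also yields an optimal process.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:1} also gives the formula for general convex costs mentioned in \cite[Remark 8]{GNW25}. Replace $\alpha|\cdot|^2$ by a convex $c:\R^d\to\R$ in \eqref{eq:WOT}, $A$ and $J$. In place of \eqref{eq:gap}, Jensen's inequality gives $A(X)\ge J(q)$, with equality for the processes of Lemma \ref{lem:realize}. The rest of the proof is unchanged.
\end{remark}

\end{document}
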